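# A Near Linear Query Lower Bound for Maximum Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

How many value queries does it take to estimate, within a constant factor, the value of the best $k$ of $n$ elements? Peng and Rubinstein (ICML'25) showed that the answer is $\widetilde\Theta(n)$ for monotone submodular objectives and $\widetilde\Theta(n/k)$ for additive ones. We strengthen their lower bound by proving it for *coverage functions*: $\widetilde\Omega(n)$ exact value queries are necessary for every $k=o(n/\log^4 n)$. The same construction gives a tight $\Omega(n)$ bound for functions whose first $r$ discrete derivatives alternate in sign, for every fixed $r\ge2$. For coverage functions we also give an algorithm, which shows that logarithmic losses are unavoidable both in the number of queries and in the range of $k$.

## 1. Introduction

We study the task of estimating the largest value of a $k$-element subset of $[n]$, in a setting with two features.

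**Exact value queries** The objective is available only through an oracle, which returns the exact value of any queried subset.

**Coverage objectives** Each element covers some items, and the value of a subset is the number, or total weight, of the items it covers. Maximum coverage, facility location and influence spread under independent cascades all have this form.

For general monotone submodular objectives, Li et al. (2022) and Kuhnle (2021) proved that a constant-factor approximation needs $\Omega(n/k)$ queries. Peng and Rubinstein (2025, Theorem 3.9) showed that even estimating the optimum within a factor $\alpha$ needs $\Omega(\alpha^{11}n/\log^2 n)$ queries when $k\le O(\alpha^2n)$. They also showed that for additive objectives, estimation takes only $\widetilde\Theta(n/k)$ queries.

Coverage functions lie between these two classes. To our knowledge, the best estimation lower bound for them was the $\widetilde\Omega(n/k)$ inherited from additive functions. Our main result is that they are almost as hard as general submodular functions.

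**Theorem** (Coverage: informal version of Theorem 3.7)**.** *For every $k=o(n/\log^4n)$, estimating the optimum of an unweighted coverage function within any constant factor takes $\widetilde\Omega(n)$ queries.*

The proof passes through the $r$-alternating functions. These classes shrink from the monotone submodular functions at $r=2$ to the coverage functions at $r=n$.

**Theorem** (Alternating: informal version of Theorem 3.4)**.** *For $k\le O(\alpha^2n/r^2)$, estimating the optimum of an $r$-alternating function within a factor $\alpha$ takes $\Omega\big((\alpha/r)^5n/\log(r/\alpha)\big)$ queries.*

The case $r=2$ already implies the theorem of Peng and Rubinstein. For fixed $r$ and fixed $\alpha<1-1/e$, the bound matches the $O(n)$-query algorithm of Li et al. (2022). One might therefore expect a linear bound for coverage too, but that is false.

**Theorem** (Algorithm: informal version of Theorem 4.1)**.** *Fix $\epsilon,\gamma>0$. The optimum of a weighted coverage function can be estimated within a factor $1/2-\epsilon$ using*

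- *$O(n(\log\log n)^4/\log n)$ queries if $k\ge n^{\gamma}$;*
- *$n^{o(1)}$ queries if $k\ge n/\log^{1-\gamma}n$.*

Thus for fixed $\alpha<1/2$ and $n^\gamma\le k=o(n/\log^4n)$, the complexity is $\Theta(n)$ at every fixed order $r$, and $n/\log^{\Theta(1)}n$ for coverage. We do not determine the exponent of the logarithm, which lies between $1-o(1)$ and $10+o(1)$.

**Query complexity vs. instance size** We count only queries. Our hard coverage instances have $n^{O(\log n)}$ items, and the case of polynomially many items remains open.

**Additional related work** Horel and Singer (2016) and Bateni et al. (2017) prove lower bounds for coverage when the oracle is approximate. Their adversaries use the oracle's error to hide the optimum. With an exact oracle, Chakrabarty and Huang (2012) reconstruct a coverage function on $m$ items with $O(mn)$ queries, and Filmus et al. (2024) obtain better approximation ratios for coverage when $k=\Theta(n)$. Jiang et al. (2026) study quantum queries, and take the bounds of Li et al. and of Peng and Rubinstein as their classical benchmarks.

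### 1.1. Technique Overview

**The lower bound** We keep the outline of Peng and Rubinstein. We plant $k$ heavy elements among noisy light ones, and build two objectives that look alike until a query contains many heavy elements. Three ingredients make this work for coverage.

1. A direct density estimate shows that exact subset sums cannot locate many heavy elements.
2. Two distributions with matching moments give coverage functions whose optima are far apart, but which differ by only $n^{-\Theta(\log n)}$ on the queries an algorithm is likely to make. Moment matching is familiar from support-size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019).
3. An exact oracle would expose even this small difference. To hide it, we add a random number of items for every set of at most $\lceil\log n\rceil$ elements.

Chakrabarty and Huang (2012, Theorem 3.1) used large weights on small sets to make few queries consistent with some coverage function. Our third step is a quantitative, randomized version of that idea. It combines the halving argument of Wigderson and Yehudayoff (2016) with Laplace noise (Dwork et al., 2006).

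*Remark* 1.1 (Comparison with previous work). For large $k$, the truncated functions of Peng and Rubinstein are additive on pairs without being additive. No 3-alternating function has this property. Their proof also needs the two objectives to agree *exactly* on sets with few heavy elements. For coverage, the values of sets of size $O(\sqrt k)$ already determine the value of every $k$-set up to a constant factor (Linial and Nisan, 1990), so exact agreement has to be given up.

**The algorithm** A short greedy run leaves $O(kD)$ candidate elements, for a parameter $D$. A random sample of them covers most items that are shared by many candidates. On the remaining items, we estimate marginal values from low-order intersections, which the oracle provides by inclusion–exclusion (compare Filmus et al., 2024). We use these estimates in a fractional form of threshold greedy (Badanidiyuru et al., 2014), with multiplicative steps as in Luby and Nisan (1993). That process is simulated locally, following Parnas and Ron (2007).

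**Organization of the paper** Section 2 fixes the model. Section 3 gives the lower bounds and Section 4 the algorithm. Proofs omitted there appear in Appendices A and B.

## 2. Preliminary

**Notation** Logarithms written $\log$ are binary. We write $x(S)=\sum_{i\in S}x_i$, $u_+=\max\{u,0\}$, and $e_i$ for the $i$-th unit vector. The marginal value of $i$ is $f_S(i)=\partial_if(S)=f(S\cup\{i\})-f(S)$.

**Decision problem** Let $\mathrm{OPT}=\mathrm{OPT}(f)=\max_{|S|\le k}f(S)$, where $k\ge1$. As in Peng and Rubinstein (2025), estimation within a factor $\alpha\in(0,1)$ means the *$\alpha$-decision problem*. Given $V>0$, the algorithm must distinguish $\mathrm{OPT}\ge V$ (YES) from $\mathrm{OPT}\le\alpha V$ (NO) with probability at least $2/3$. It may be randomized and adaptive.

**Function classes** We identify an item with the set $T\subseteq[n]$ of elements that cover it. A *coverage function* is
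$$f(S)=\sum_{T}w_T\,\mathbf 1[T\cap S\ne\emptyset],\qquad w_T\ge0 .$$
It is *unweighted with $m$ items* if the $w_T$ are integers with sum $m$.

A function with $f(\emptyset)=0$ is *$r$-alternating* if $(-1)^{l-1}\partial_{i_1}\cdots\partial_{i_l}f(S)\ge0$ for all $1\le l\le r$ and all distinct $i_1,\dots,i_l\notin S$. See Bérczi et al. (2024) for background.

**Fact 2.1.** *Let $f$ be a coverage function, $R\subseteq[n]$ and $x\in\mathbb R_{\ge0}^n$. Then*
$$F_R(x):=f(R)+\sum_{T\cap R=\emptyset}w_T\big(1-e^{-x(T)}\big)\le\max\Big\{1,\frac{|R|+\lceil\|x\|_1\rceil}{k}\Big\}\,\mathrm{OPT}.$$

To see this, add to $R$ a total of $\lceil\|x\|_1\rceil$ independent samples from $x/\|x\|_1$. The resulting set has expected value at least $F_R(x)$. A uniform $k$-subset of a set $S$ with $|S|\ge k$ has expected value at least $kf(S)/|S|$.

**Fact 2.2** (Szegő, 1975)**.** *The Laguerre polynomials $\mathcal L_j(u)=\sum_{l\le j}\binom jl(-u)^l/l!$ satisfy, for $u\ge0$ and $0\le\zeta<1$,*
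$$|\mathcal L_j(u)|\le e^{u/2},\qquad(1-\zeta)\sum_{j\ge0}\zeta^j\mathcal L_j(u)=e^{-u\zeta/(1-\zeta)}.$$

## 3. Lower Bound for Maximum Coverage

Section 3.1 shows that planted elements are hard to find with subset sums. Section 3.2 constructs the hard objectives and treats alternating functions. Section 3.3 treats coverage. Throughout, $t\ge2$ is an integer chosen later, and
$$\beta=\frac\alpha{20},\quad\epsilon=\frac\beta t,\quad K=\frac k\epsilon,\quad\sigma=\frac{\epsilon^2}{2\pi},\quad a=\lceil10\log(1/\epsilon)\rceil .$$

### 3.1. Lower Bound for Sum Queries

A *sum query* $S$ to a vector $x$ returns the real number $x(S)$.

**Definition 3.1** (Planted vector)**.** Let $z\in(0,\pi)^n$ have independent coordinates with density proportional to $\sin^{2a}(\cdot)$. Let $i_1,\dots,i_k$ be independent uniform elements of $[n]$, and put
$$x=e_{i_1}+\dots+e_{i_k}+\sigma z.$$
A set $S$ is *revealing* if $|S|\le K$ and $x(S)>\epsilon k$.

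**Theorem 3.2.** *Suppose that*
$$k\le\epsilon^2n/100\qquad\text{and}\qquad q\le\epsilon^5n/(2\cdot10^4a).\tag{1}$$
*Then a randomized algorithm that makes at most $q$ sum queries to $x$ queries a revealing set with probability at most $0.1$.*

The theorem reduces to the following statement about a single planted element.

**Lemma 3.3.** *Consider a deterministic algorithm that makes at most $q$ sum queries to a vector in $\mathbb R^n$ and outputs a set $\widehat S$ of size at most $K$. For every $\theta\in\mathbb R^n$,*
$$\sum_{i\in[n]}\Pr_z\big[i\in\widehat S\text{ on input }\theta+e_i+\sigma z\big]\le2K+\frac{8a}{\sigma^2}\big(q+n2^{-a}\big).$$

### 3.2. Lower Bound for Alternating Functions

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following holds for all $r\ge2$, $\alpha\in(0,1)$ and $k\le c\alpha^2n/r^2$. The $\alpha$-decision problem for $r$-alternating functions requires*
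$$\Omega\Big(\frac{\alpha^5n}{r^5\log(r/\alpha)}\Big)$$
*queries.*

We use one of two kernels on $[0,\infty)$:
$$\kappa(y)=(1-y/t)_+^t\quad\text{(polynomial)},\qquad\kappa(y)=e^{-y}\quad\text{(exponential)}.$$
The first is the standard $t$-times monotone kernel (Williamson, 1956). Both are nonincreasing, take values in $[0,1]$, and satisfy $1-y\le\kappa(y)\le e^{-y}$.

**Lemma 3.5** (Moment matching)**.** *There are finitely supported distributions $\mu_{\rm yes},\mu_{\rm no}$ on $[0,\infty)$ with $\mu_{\rm yes}(1)\ge1-4\beta$ and $\mu_{\rm no}(0)\ge1-4\beta$, such that for $0\le s\le\epsilon$ the quantity*
$$\big|\mathbb E_{M\sim\mu_{\rm yes}}\kappa(Ms)-\mathbb E_{M\sim\mu_{\rm no}}\kappa(Ms)\big|$$
*is zero for the polynomial kernel and at most $2^{-t}$ for the exponential kernel.*

For the planted vector $x$ and $b\in\{{\rm yes},{\rm no}\}$, define
$$f_b(S)=1-\kappa\Big(\frac{\beta|S|}k\Big)\,\mathbb E_{M\sim\mu_b}\,\kappa\Big(\frac{M\,x(S)}k\Big).\tag{2}$$
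A value query to $f_b$ can be answered with one sum query.

**Lemma 3.6.** *We have $\mathrm{OPT}(f_{\rm yes})\ge0.505$ and $\mathrm{OPT}(f_{\rm no})\le\alpha/4$. If $S$ is not revealing, then $|f_{\rm yes}(S)-f_{\rm no}(S)|$ is zero for the polynomial kernel and at most $2^{-t}$ for the exponential kernel.*

*Proof of Theorem 3.4.* Take $t=r$ and the polynomial kernel. We first check that $f_b$ is $r$-alternating.

The derivative $\kappa^{(r-1)}$ is Lipschitz, and $(-1)^l\kappa^{(l)}\ge0$ almost everywhere for $0\le l\le r$. For a vector $y\ge0$, an $l$-th mixed difference of $S\mapsto\kappa(y(S))$ is an integral of $\kappa^{(l)}$ over a box, so it has sign $(-1)^l$. This sign pattern is preserved by mixtures. It is also preserved by products, because mixed differences obey the Leibniz rule
$$\partial_I(gh)(S)=\sum_{J\subseteq I}\partial_Jg(S)\,\partial_{I\setminus J}h(S\cup J).$$
So $1-f_b$ has this sign pattern up to order $r$. Also $f_b(\emptyset)=0$.

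By Lemma 3.6, $f_{\rm yes}$ and $f_{\rm no}$ are YES and NO instances for $V=1/2$. For small $c$, the first condition of (1) holds. Suppose an algorithm makes at most $q$ queries, with $q$ as in (1). By Theorem 3.2, its run on $f_{\rm no}$ has no revealing query with probability at least $0.9$. In that event, the run on $f_{\rm yes}$ with the same coins is identical. The two success probabilities therefore sum to at most $1.1<4/3$. $\square$

### 3.3. Lower Bound for Coverage Functions

**Theorem 3.7.** *There is an absolute constant $c>0$ such that the following holds for all $n\ge2$, $\alpha\in(0,1)$ and $k\le c\alpha^2n/\log^4n$. The $\alpha$-decision problem for unweighted coverage functions with $n^{O(\log n)}$ items requires*
$$\Omega\Big(\frac{\alpha^5n}{\log^{10}n\cdot\log(\alpha^{-1}\log n)}\Big)$$
*queries.*

By taking $c$ small, we may assume that $n$ is large and $\alpha\ge n^{-1/2}$. Use the exponential kernel, and set
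$$t=\lceil3\log^2n\rceil,\quad d=\lceil\log n\rceil,\quad m=n4^t,\quad\Delta=3m2^{-t},\quad\omega=100n\Delta(2n)^d .$$

For every nonempty $A\subseteq[n]$ with $|A|\le d$, draw an independent integer $\xi_A$ with $\Pr[\xi_A=n\omega+j]\propto e^{-|j|/\omega}$ for $j\in\mathbb Z$. Define
$$\xi(S)=\sum_A\xi_A\,\mathbf 1[A\cap S\ne\emptyset].$$
The next two lemmas show that $\xi$ hides any small change in fewer than $n$ answers.

**Lemma 3.8** (Interpolation)**.** *Let $\mathcal F\subseteq\{0,1\}^n$ have $N\le2^h$ points, for an integer $h\ge0$, and let $u\in\mathcal F$. Some multilinear integer polynomial of degree at most $h$ equals $1$ at $u$ and $0$ on the rest of $\mathcal F$, and has coefficients of total absolute value at most $(2N)^h$.*

**Lemma 3.9** (Smoothing)**.** *Let $S_1,\dots,S_q$ be distinct nonempty sets with $q<n$. If $u,u'\in\mathbb Z^q$ and $\|u-u'\|_\infty\le\Delta$, then*
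$$\Pr[\xi(S_j)=u_j\ \forall j]\ge0.99\,\Pr[\xi(S_j)=u'_j\ \forall j].$$

*Proof of Theorem 3.7.* We construct the two instances, and then compare both with one reference oracle.

**The instances** Draw $M\sim\mu_b$, and put each $i$ into a set $T$ independently with probability $1-e^{-(\beta+Mx_i)/k}$. By (2), $f_b(S)=\Pr[T\cap S\neq\emptyset]$.

Now draw $m$ such items independently. By Hoeffding's inequality, the number covered by a fixed $S$ differs from $mf_b(S)$ by more than $m2^{-t}$ with probability at most $2e^{-2n}$. A union bound gives an unweighted coverage function $g_b$ with $m$ items such that
$$|g_b(S)-mf_b(S)|\le m2^{-t}\qquad\text{for all }S.\tag{3}$$
Our instances are $g_{\rm yes}+\xi$ and $g_{\rm no}+\xi$, with $V=m/2$.

There are at most $n^d$ sets $A$. So with probability at least $1-2n^de^{-n}\ge0.99$, every $\xi_A$ lies in $[0,2n\omega]$. In that event $\xi$ is an unweighted coverage function, and its number of items is at most
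$$2n\omega n^d=600n^2(2n^2)^d2^{-t}m\le1200n^52^{-\log^2n}m\le m/n .$$
Both instances then have at most $2m=n^{O(\log n)}$ items. By Lemma 3.6 and (3),
$$\mathrm{OPT}(g_{\rm yes}+\xi)\ge m/2,\qquad\mathrm{OPT}(g_{\rm no}+\xi)\le m\big(\alpha/4+2^{-t}+1/n\big)\le\alpha m/2 .$$
Hence, for every $x$, the success probabilities of a correct algorithm on the two instances sum to at least $2\cdot\frac23\cdot0.99=1.32$.

**Indistinguishability** Suppose the algorithm makes at most $q$ queries, with $q$ as in (1). We may assume that its queries are distinct and nonempty, and that it outputs YES or NO within $q$ queries on every sequence of integer answers.

Let $\bar g(S)=\lfloor mf_{\rm no}(S)\rfloor$. Running the algorithm on $\bar g+\xi$ is a randomized sum-query algorithm, whose coins include $\xi$. By Theorem 3.2 and averaging, we can fix $x$ so that this run has no revealing query with probability at least $0.9$.

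On non-revealing sets, Lemma 3.6 and (3) give
$$|g_b(S)-\bar g(S)|\le2m2^{-t}+1\le\Delta.$$
Fix the algorithm's own coins. A complete transcript $(S_j,v_j)_j$ of the algorithm occurs on an oracle $g+\xi$ exactly when $\xi(S_j)=v_j-g(S_j)$ for all $j$. By Lemma 3.9, each transcript without a revealing query is at least $0.99$ times as likely on $g_b+\xi$ as on $\bar g+\xi$, for both values of $b$.

Every such transcript ends with an answer that is wrong for one value of $b$. Summing over transcripts and averaging over the coins, the two success probabilities sum to at most $2-0.99\cdot0.9<1.11$. This is a contradiction, so $q>\epsilon^5n/(2\cdot10^4a)$. Since $\epsilon=\Theta(\alpha/\log^2n)$, the theorem follows. $\square$

## 4. Sublinear Algorithm for Coverage Functions

**Theorem 4.1.** *Fix $\epsilon\in(0,1/2)$. For every $D\ge2$, the $(1/2-\epsilon)$-decision problem for weighted coverage functions can be solved with*
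$$O(n/D)+2^{O(D\log^4D)}\cdot(n/k)\log^2n$$
*queries. If $D\ge n/k$, the first term can be omitted. The implicit constants depend only on $\epsilon$.*

The two bounds in the introduction follow by taking $D=c\log n/(\log\log n)^4$ for a small $c=c(\epsilon,\gamma)$, and $D=\max\{2,n/k\}$.

**Parameters and notation** The parameters of Section 3 are no longer in force. Set
$$\delta=\frac\epsilon{20},\quad\rho=\frac\delta{10^5D},\quad\nu=\frac{\delta k}{10^3n},\quad\eta=\rho^4,\quad s_h=\rho(1+\delta)^h .$$
Let $L$ be the least integer with $s_L\ge\ln(1/\eta)$, and let $\Lambda=s_L$. Then $1\le\Lambda\le5\ln(1/\rho)$ and $L\le4\ln(1/\rho)/\delta$, so
$$10^4L\Lambda\eta/\rho\le\delta.\tag{4}$$

We assume $k\ge1/\delta$, since otherwise the greedy algorithm solves the problem with $O(nk)=O(n/k)$ queries. Scale $f$ so that $V=2k$. A YES instance then has $\mathrm{OPT}\ge2k$, and a NO instance has $\mathrm{OPT}\le(1-2\epsilon)k$.

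The algorithm builds a set $R$ and a candidate set $H$. Call an item *residual* if it is disjoint from $R$. Write $F=F_R$ and $M_T=|T\cap H|$. With sums over residual items, define
$$W_i=\sum_{T\ni i}w_T=f_R(i),\qquad g_i(x)=\sum_{T\ni i}w_Te^{-x(T)},\qquad\mu_i=\sum_{T\ni i}w_Te^{\rho M_T+\nu|T|}.$$
Thus $g_i=\partial F/\partial x_i$, and $g_i(x)\le W_i\le\mu_i$ for $x\ge0$. Vectors indexed by $H$ are zero outside $H$.

**Algorithm description** The subroutine GRAD is the estimator of $g_i$ from Lemma 4.4. The set $H$ is accessed by membership tests, at one query each. The vectors of Step 3 are never written out: their coordinates are computed only when Step 4 needs them.

---

**Algorithm 1** COVERTEST

1. If $D\ge n/k$, set $R_1=\emptyset$ and $H=[n]$. Otherwise, start from $R_1=\emptyset$ and draw $\lceil n/D\rceil$ independent uniform elements, adding each to $R_1$ if its marginal value is at least $1$. Answer YES if $|R_1|$ reaches $k$. If it does not, let $H=\{i:f_{R_1}(i)\ge1\}$.
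2. Independently put each element of $H$ into $R_2$ with probability $1-e^{-2\rho}$, and each element of $[n]$ into $R_3$ with probability $1-e^{-\nu}$. Let $R=R_1\cup R_2\cup R_3$.
3. Let $x^0_i=s_0$ for $i\in H$. In round $h=0,\dots,L-1$, call $i$ *active* if $x_i^h=s_h$. Each active $i$ computes $\hat g^h_i=\mathrm{GRAD}(i,x^h)$ with fresh coins, and moves to $x_i^{h+1}=s_{h+1}$ if $\hat g_i^h\ge1$. All other coordinates are unchanged. Let $x=x^L$.
4. Compute the estimate $\widehat F$ of $F(x)$ from Lemma 4.6. Answer YES if and only if $\widehat F\ge(1-\epsilon/2)k$.

---

### 4.1. Analysis

The first two steps leave little weight on items shared by many candidates.

**Lemma 4.2.** *With probability at least $0.96$, either Step 1 answers YES, or*
$$\rho|H|\le\delta k,\quad|R|\le f(R)+\delta k,\quad\sum_{i\in H}\mu_i\le\frac{100\,\mathrm{OPT}}\rho,\quad\sum_{i\in[n]}W_i\le\frac{100\,\mathrm{OPT}}\nu.\tag{5}$$

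To estimate gradients, we use a form of precision sampling (Andoni et al., 2011).

**Lemma 4.3.** *Given a coverage function $\phi$ and $\theta>0$, one can sample a set that contains each $j$ independently with probability $\min\{1,\phi(j)/\theta\}$, and learn $\phi(j)$ for its members. The expected number of queries to $\phi$ is $O\big((1+\sum_j\phi(j)/\theta)\log^2n\big)$.*

**Lemma 4.4.** *There are a number $B=2^{O(D\log^3D)}$ and a randomized procedure GRAD with the following guarantee. For $i\in H$ and $y\in[0,\Lambda]^H$, it returns a number in $[0,W_i]$ with*
$$\mathbb E\,|\mathrm{GRAD}(i,y)-g_i(y)|\le\eta\mu_i .$$
*It always reads at most $B$ coordinates of $y$ and makes at most $B(n/k)\log^2n$ queries.*

The last two lemmas assume (5). They show that $F(x)$ separates the two cases and is cheap to estimate.

**Lemma 4.5.** *With probability at least $0.99$, we have $F(x)\ge(1-2\delta)\mathrm{OPT}-k$ and, on a NO instance, $F(x)<(1-\epsilon)k$.*

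**Lemma 4.6.** *One can compute $\widehat F$ such that $|\widehat F-F(x)|\le\delta(\mathrm{OPT}+k)$ with probability at least $0.99$. On a NO instance, the expected number of queries, including those spent on coordinates of $x$, is $2^{O(D\log^4D)}(n/k)\log^2n$.*

Theorem 4.1 follows from Lemmas 4.2, 4.5 and 4.6, as shown in Appendix B.

## A. Missing Proofs from Section 3

We begin with the lower bound for sum queries.

*Proof of Lemma 3.3.* Let $p$ be the density of one coordinate of $z$, extended by zero, and let $\mathbf p$ be the density of $z$. For $u\in(0,\pi)$ and $v\in\mathbb R$,
$$\sqrt{p(u+v)p(u-v)}\ge p(u)\big(1-av^2/\sin^2u\big)_+ .$$
This is trivial if $|v|\ge\sin u$. Otherwise $u\pm v\in(0,\pi)$, and it follows from $\sin(u+v)\sin(u-v)=\sin^2u-\sin^2v$ and Bernoulli's inequality.

Put $Y_j=1/\sin^2z_j$. Multiplying over coordinates and applying the AM–GM inequality gives, for $z\in(0,\pi)^n$ and $v\in\mathbb R^n$,
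$$\frac{\mathbf p(z+v)+\mathbf p(z-v)}2\ge\mathbf p(z)\Big(1-a\sum_jv_j^2Y_j\Big).\tag{6}$$

Partition the points $z\in\mathbb R^n$ into finitely many cells, according to the query sequence and the output on input $\theta+\sigma z$. For a cell $C$, let $P_C$ be the orthogonal projection onto the span of the indicator vectors of its queries. Adding a vector of $\ker P_C$ to $z\in C$ changes none of the answers, so $C$ is invariant under such translations. Consequently
$$\Pr[z\pm e_i/\sigma\in C]=\int_C\mathbf p(z\mp e_i/\sigma)\,dz=\int_C\mathbf p(z\mp P_Ce_i/\sigma)\,dz .$$

Let $\pi_i^\pm$ and $\pi_i^0$ be the probabilities that $i\in\widehat S$ on the inputs $\theta\pm e_i+\sigma z$ and $\theta+\sigma z$. Let $P$ be the projection of the cell containing $z$. Apply (6) with $v=P_Ce_i/\sigma$, and sum over the cells whose output omits $i$:
$$1-\frac{\pi_i^++\pi_i^-}2\ge1-\pi_i^0-\frac a{\sigma^2}\,\mathbb E\sum_jP_{ji}^2Y_j .$$
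Now sum over $i$. Since $\pi_i^-\ge0$, $\sum_i\pi_i^0\le K$ and $\sum_iP_{ji}^2=P_{jj}$, we get
$$\sum_i\pi_i^+\le2K+\frac{2a}{\sigma^2}\,\mathbb E\sum_jP_{jj}Y_j .$$

We have $0\le P_{jj}\le1$, $\sum_jP_{jj}\le q$ and $Y_j\le4+4(Y_j/4)^a$. Moreover,
$$\mathbb EY_j^a=\frac{\pi}{\int_0^\pi\sin^{2a}u\,du}=\frac{4^a}{\binom{2a}a}\le2^a.$$
Hence $\mathbb E\sum_jP_{jj}Y_j\le4q+4n2^{-a}$, which proves the lemma. $\square$

*Proof of Theorem 3.2.* Fix the coins, and extend the algorithm to all of $\mathbb R^n$ by treating negative answers as zero. Let $\widehat S$ be its first revealing query, or $\emptyset$ if there is none. This set is determined by the queries and answers.

Condition on all planted indices except $i_l$. Lemma 3.3 gives
$$\Pr[i_l\in\widehat S]\le\frac{2K}n+\frac{8a}{\sigma^2}\Big(\frac qn+2^{-a}\Big).$$
The noise contributes at most $\sigma\pi K=\epsilon k/2$ to $x(\widehat S)$. So if $\widehat S$ is revealing, then $i_l\in\widehat S$ for more than $\epsilon k/2$ values of $l$. By Markov's inequality, this has probability at most
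$$\frac{4k}{\epsilon^2n}+\frac{64\pi^2a}{\epsilon^5}\Big(\frac qn+2^{-a}\Big)\le0.04+0.04+0.01 .$$
The last step uses (1), $2^{-a}\le\epsilon^{10}$, $a\le11/\epsilon$ and $\epsilon\le1/40$. $\square$

We turn to the hard objectives.

*Proof of Lemma 3.5.* Take the nodes $m_0=1$ and $m_j=j^2/\beta$ for $1\le j\le t$. By Lagrange interpolation, every polynomial $Q$ of degree at most $t$ satisfies
$$Q(0)=\sum_{j=0}^t\lambda_jQ(m_j),\qquad\lambda_j=\prod_{l\ne j}\frac{m_l}{m_l-m_j}.$$
In particular $\sum_j\lambda_j=1$. Clearly $\lambda_0\ge1$. For $j\ge1$,
$$|\lambda_j|=\frac1{m_j-1}\prod_{\substack{1\le l\le t\\l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac1{m_j-1}\cdot\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le\frac{2\beta}{(1-\beta)j^2}.$$
So $\sum_{j\ge1}|\lambda_j|\le4\beta$, and $Z:=\sum_j(\lambda_j)_+=1+\sum_j(-\lambda_j)_+$ lies in $[1,1+4\beta]$.

Let $\mu_{\rm yes}$ put mass $(\lambda_j)_+/Z$ on $m_j$. Let $\mu_{\rm no}$ put mass $(-\lambda_j)_+/Z$ on $m_j$ and mass $1/Z$ on $0$. The two mass bounds follow. For any function $\psi$,
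$$\mathbb E_{\mu_{\rm no}}\psi-\mathbb E_{\mu_{\rm yes}}\psi=\frac1Z\Big(\psi(0)-\sum_j\lambda_j\psi(m_j)\Big).$$

Take $\psi(M)=\kappa(Ms)$ with $s\le\epsilon=\beta/t$. Then $m_ts\le t$. So for the polynomial kernel, $\psi$ is a polynomial of degree at most $t$ on $[0,m_t]$, and the difference vanishes. For the exponential kernel, $|\psi^{(t+1)}|\le s^{t+1}$ on $[0,\infty)$. The interpolation remainder formula bounds the difference by
$$\frac{s^{t+1}}{(t+1)!}\cdot\frac{(t!)^2}{\beta^t}\le\epsilon\,\frac{t!}{t^t}\le\epsilon\Big(\frac{t+1}{2t}\Big)^t\le2^{-t}.\qquad\square$$

*Proof of Lemma 3.6.* The set $S=\{i_1,\dots,i_k\}$ has $x(S)\ge k$. Therefore
$$f_{\rm yes}(S)\ge\mu_{\rm yes}(1)\,(1-\kappa(1))\ge0.8\,(1-1/e)\ge0.505 .$$
If $|S|\le k$, then $f_{\rm no}(S)\le1-(1-\beta)(1-4\beta)\le5\beta=\alpha/4$.

Now let $S$ be non-revealing. If $x(S)\le\epsilon k$, apply Lemma 3.5. Otherwise $|S|>K$, so the first factor in (2) is at most $\kappa(t)$, which is $0$ or $e^{-t}$ respectively. $\square$

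It remains to analyze the noise $\xi$.

*Proof of Lemma 3.8.* We use induction on $h$, and call the total absolute value of the coefficients the *norm*. For $h=0$, take the constant $1$.

For $h\ge1$, let $u^*$ be a coordinatewise majority of $\mathcal F$. If $u\ne u^*$, choose $i$ with $u_i\ne u_i^*$. At most $N/2$ points of $\mathcal F$ agree with $u$ at $i$. Take the polynomial for $u$ in that subfamily. Multiply it by $y_i$ if $u_i=1$ and by $1-y_i$ otherwise, and reduce using $y_i^2=y_i$. The result has degree at most $h$ and norm at most $2(2N)^{h-1}$.

If $u=u^*$, subtract the polynomials of all other points from $1$. The norm is at most $1+2(N-1)(2N)^{h-1}\le(2N)^h$. $\square$

*Proof of Lemma 3.9.* Encode a set $S$ by $y_i=\mathbf 1[i\notin S]$, so that $\prod_{i\in A}y_i=1-\mathbf 1[A\cap S\ne\emptyset]$. Apply Lemma 3.8 to the $q+1\le n$ sets $\emptyset,S_1,\dots,S_q$.

Integer combinations give a polynomial $\sum_{|A|\le d}c_A\prod_{i\in A}y_i$ that equals $0$ at $\emptyset$ and $u'_j-u_j$ at $S_j$. Its coefficients are integers with $\sum_A|c_A|\le n\Delta(2n)^d=\omega/100$. Its value at $\emptyset$ is $\sum_Ac_A=0$, so
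$$\sum_{A\ne\emptyset}c_A\,\mathbf 1[A\cap S_j\ne\emptyset]=u_j-u'_j\qquad\text{for all }j.$$
Thus the shift $(\xi_A)\mapsto(\xi_A+c_A)$ maps the outcomes with values $u'$ injectively to outcomes with values $u$. It multiplies the probability of each outcome by at least $e^{-1/100}\ge0.99$. $\square$

## B. Missing Proofs from Section 4

*Proof of Lemma 4.2.* We first show that $\mathbb E|H|\le kD$, counting $H$ as empty if Step 1 answers YES. This is clear if $D\ge n/k$. Otherwise, the set of elements with marginal value at least $1$ only shrinks during Step 1. Each draw is therefore added with probability at least $\mathbb E|H|/n$. At most $k$ draws are added, which gives the claim.

So $|H|\le100kD$ with probability at least $0.99$. Condition on such an outcome of Step 1 with no early answer. Then $\rho|H|\le\delta k/1000$, and
$$\mathbb E(|R_2|+|R_3|)\le2\rho|H|+\nu n\le0.003\,\delta k.$$
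Also $f(R)\ge f(R_1)\ge|R_1|$.

An item $T$ is residual with probability at most $e^{-2\rho M_T-\nu|T|}$. Using $ue^{-u}\le1-e^{-u}$ and Fact 2.1,
$$\mathbb E\sum_{i\in H}\mu_i\le\sum_Tw_TM_Te^{-\rho M_T}\le\frac{F_\emptyset(\rho\mathbf 1_H)}\rho\le\frac{\mathrm{OPT}}\rho,$$
$$\mathbb E\sum_{i\in[n]}W_i\le\sum_Tw_T|T|e^{-\nu|T|}\le\frac{F_\emptyset(\nu\mathbf 1)}\nu\le\frac{\mathrm{OPT}}\nu .$$
Three applications of Markov's inequality complete the proof. $\square$

*Proof of Lemma 4.3.* Draw independent uniform numbers $u_j\in(0,1]$. We will find the set $\{j:\phi(j)\ge\theta u_j\}$.

For $1\le l\le\lceil\log n\rceil$, let $U_l=\{j:2^{-l}<u_j\le2^{1-l}\}$. In expectation at most one element lies in no $U_l$, and we query such elements individually. For each $l$, query $U_l$. Whenever a queried set has value at least $\theta2^{-l}$ and is not a singleton, halve it and query both halves. By monotonicity, every desired element is eventually queried as a singleton.

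The sets halved at a given depth are disjoint. By subadditivity, their number is at most $2^l\sum_{j\in U_l}\phi(j)/\theta$, whose expectation is $\sum_j\phi(j)/\theta$. There are $O(\log^2n)$ pairs of a level and a depth. $\square$

*Proof of Lemma 4.4.* If $W_i=0$, return $0$. Otherwise, for the analysis, let $T$ be a random residual item containing $i$, drawn with probability $w_T/W_i$. Put $M=M_T$ and $\bar\mu=\mu_i/W_i\ge1$. Our goal is to estimate $g_i(y)/W_i=\mathbb Ee^{-y(T)}$.

**Polynomial approximation** Let $\gamma=\rho/\Lambda$ and $\zeta=1/(1+2\gamma)$. Choose $\ell=O(D\log^2D)$ with $\zeta^{\ell+1}\le\eta/4$, and set
$$Q(v)=(1-\zeta)\sum_{j\le\ell}\zeta^j\mathcal L_j(2\gamma v)=\sum_{l\le\ell}c_lv^l .$$
By Fact 2.2, $|Q(v)-e^{-v}|\le(\eta/4)e^{\gamma v}$ for $v\ge0$. Since $\gamma\,y(T)\le\rho M$, we have
$$\big|\mathbb EQ(y(T))-\mathbb Ee^{-y(T)}\big|\le\eta\bar\mu/4.\tag{7}$$
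The identity $(1-\zeta)\sum_{j\ge l}\binom jl\zeta^j=(2\gamma)^{-l}$ shows that $|c_l|\le1/l!\le1$.

Let $\Gamma=(2\ell/\rho)^{2\ell}$. For $l\le2\ell$ we have $M^l\le\Gamma e^{\rho M}$, and hence
$$\mathbb EM^l\le\Gamma\bar\mu,\qquad\mathbb E\big[M^l|T|\big]\le\Gamma\bar\mu/\nu.\tag{8}$$

**A branching estimator** For nonempty $A$, inclusion–exclusion gives the weight of the residual items containing $A$ as
$$W(A)=\sum_{A'\subseteq A}(-1)^{|A'|+1}f(R\cup A').$$
Let $\phi_A$ be the coverage function formed by these items. Applying the same formula with $R\cup S$ in place of $R$, and subtracting, computes $\phi_A(S)$ with $2^{|A|+1}$ queries.

We grow a random tree of sequences $\mathbf j=(j_1,\dots,j_l)\in H^l$ with $l\le\ell$, allowing repetitions. The root is the empty sequence. To expand a node $\mathbf j$ of length less than $\ell$, put $A=\{i,j_1,\dots,j_l\}$ and apply Lemma 4.3 to $\phi_A$ with $\theta=W(A)$. Each sampled $j$ that lies in $H$ gives a child $(\mathbf j,j)$.

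Thus the children appear independently, with probabilities $W(A\cup\{j\})/W(A)$. These ratios telescope, so $\mathbf j$ is in the tree with probability $\pi(\mathbf j)=\Pr[\mathbf j\subseteq T]$. Consequently
$$Y=\sum_{\mathbf j=(j_1,\dots,j_l)\text{ in the tree}}c_l\,y_{j_1}\cdots y_{j_l}$$
satisfies $\mathbb EY=\mathbb EQ(y(T))$.

**Variance and cost** Let $N_l$ be the number of nodes of length $l$, so $\mathbb EN_l=\mathbb EM^l$. Two sequences with longest common prefix $\mathbf u$ are both present with probability $\pi(\mathbf j)\pi(\mathbf j')/\pi(\mathbf u)$. We omit prefixes of probability zero. By Cauchy–Schwarz and (8),
$$\mathbb EN_l^2\le\sum_{s=0}^l\sum_{\mathbf u\in H^s}\frac{\big(\mathbb E[\mathbf 1[\mathbf u\subseteq T]\,M^{l-s}]\big)^2}{\pi(\mathbf u)}\le\sum_{s=0}^l\mathbb EM^{2l-s}\le(\ell+1)\Gamma\bar\mu .$$
Since $|Y|\le\Lambda^\ell\sum_lN_l$, we get $\mathbb EY^2\le\Lambda^{2\ell}(\ell+1)^3\Gamma\bar\mu$.

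Expanding $\mathbf j$ takes $O\big(2^\ell\log^2n\cdot\mathbb E[\,|T|\mid\mathbf j\subseteq T]\big)$ queries in expectation, including membership tests. So level $l$ takes $O\big(2^\ell\log^2n\cdot\mathbb E[M^l|T|]\big)$ queries in expectation. By (8), there is $B_0=2^{O(D\log^3D)}$ such that one run satisfies all of the following:

- $\mathbb EY^2\le B_0\bar\mu$;
- it reads at most $B_0\bar\mu$ coordinates of $y$ in expectation;
- it makes at most $B_0\bar\mu\,(n/k)\log^2n$ queries in expectation.

**The procedure** Average $J=\lceil16B_0/\eta^2\rceil$ independent runs, clip the average to $[0,1]$, and multiply by $W_i$. Let $B=\lceil4JB_0/\eta\rceil$. If the number of reads is about to exceed $B$, or the number of queries is about to exceed $B(n/k)\log^2n$, stop and return $0$.

Without the cutoff, the average has mean absolute deviation at most $\sqrt{B_0\bar\mu/J}\le\eta\bar\mu/4$. By Markov's inequality, the cutoff occurs with probability at most $\eta\bar\mu/2$, and the error is then at most $W_i$. Together with (7), the expected error is at most $\eta\bar\mu W_i=\eta\mu_i$. $\square$

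*Proof of Lemma 4.5.* Let $\mathcal E$ be the sum of $|\hat g_i^h-g_i(x^h)|$ over all rounds $h$ and active elements $i$. By Lemma 4.4 and (5), $\mathbb E\,\mathcal E\le100L\eta\,\mathrm{OPT}/\rho$. By (4) and Markov's inequality, $\Lambda\mathcal E\le\delta\,\mathrm{OPT}$ with probability at least $0.99$. Assume this event.

Let $O$ be an optimal set. Since $\mathbf 1[T\cap O\ne\emptyset]\le1-e^{-x(T)}+e^{-x(T)}|T\cap O|$, we have
$$\mathrm{OPT}\le f(R\cup O)\le F(x)+\sum_{i\in O}g_i(x).$$
We bound $g_i(x)$ in three cases.

- If $i\notin H$, then $g_i(x)\le f_{R_1}(i)<1$.
- If $x_i=s_h$ with $h<L$, then $g_i(x)\le g_i(x^h)\le1+|\hat g_i^h-g_i(x^h)|$.
- If $x_i=\Lambda$, then $g_i(x)\le e^{-\Lambda}W_i\le\eta\mu_i$.

By (4) and (5), the sum over $O$ is at most $k+2\delta\,\mathrm{OPT}$. This proves the first claim.

For the second claim, let $x\wedge s$ be the coordinatewise minimum of $x$ and $s$. Then $x^h=x\wedge s_h$, and
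$$F(x)-f(R)=\sum_{i\in H}\int_0^{x_i}g_i(x\wedge s)\,ds .$$
If $x_i=s_{h+1}$, the $i$-th integral is at least
$$s_hg_i(x^h)\ge\frac{x_i}{1+\delta}-\Lambda|\hat g_i^h-g_i(x^h)|.$$
The coordinates equal to $s_0$ have total at most $\delta k$. Therefore
$$F(x)\ge f(R)+\frac{\|x\|_1-\delta k}{1+\delta}-\delta\,\mathrm{OPT}.$$

On a NO instance $\mathrm{OPT}\le k$. Using (5) and $1\le\delta k$, we obtain
$$N:=|R|+\lceil\|x\|_1\rceil\le(1+\delta)F(x)+5\delta k .$$
Suppose that $F(x)\ge(1-\epsilon)k$. Then $k\le2F(x)$, so $N\le(1+11\delta)F(x)$. Also $F(x)>\mathrm{OPT}$, so Fact 2.1 gives
$$F(x)\le N\cdot\mathrm{OPT}/k\le(1-2\epsilon)(1+11\delta)F(x)<F(x),$$
a contradiction. $\square$

*Proof of Lemma 4.6.* We use the identity
$$F(x)=f(R)+\sum_{i\in H}x_i\int_0^1g_i(ux)\,du.$$
Apply Lemma 4.3 to the coverage function of the residual items, with $\theta=k$. This gives a set $I$ that contains each $i$ independently with probability $p_i=\min\{1,W_i/k\}$. With independent uniform $u_i\in[0,1]$ and fresh coins, form
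$$X=f(R)+\sum_{i\in I\cap H}\frac{x_i\,\mathrm{GRAD}(i,u_ix)}{p_i}.$$

Condition on $x$. By Lemma 4.4, (4) and (5),
$$|\mathbb EX-F(x)|\le\Lambda\eta\sum_{i\in H}\mu_i\le\delta\,\mathrm{OPT}/2.$$
The contributions of different $i$ are independent, so
$$\operatorname{Var}X\le\Lambda^2\sum_{i\in H}W_i(W_i+k)\le(100\Lambda/\rho)^2(\mathrm{OPT}+k)^2 .$$
Let $\widehat F$ be the average of $\lceil400\,(100\Lambda/(\rho\delta))^2\rceil$ copies of $X$, independent given $x$. Chebyshev's inequality gives the stated accuracy.

To compute coordinates of $x$ on demand, fix an independent random tape for each pair $(i,h)$ in Step 3. The coordinate $x_i^{h+1}$ is determined by $x_i^h$, one call to GRAD, and at most $B$ further coordinates of $x^h$. By induction, one coordinate of $x$ takes at most $(B+2)^L=2^{O(D\log^4D)}$ calls to GRAD.

On a NO instance, (5) shows that sampling $I$ takes $O((n/k)\log^2n)$ queries in expectation, and that $\mathbb E|I\cap H|\le100/\rho$. Each element of $I\cap H$ needs one call to GRAD and at most $B+1$ coordinates of $x$. The query bound follows from Lemma 4.4. $\square$

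*Proof of Theorem 4.1.* Step 1 answers YES only if $\mathrm{OPT}\ge k$, which is impossible on a NO instance. Suppose it does not answer, and that the events of Lemmas 4.2, 4.5 and 4.6 hold. On a YES instance,
$$\widehat F\ge(1-3\delta)\mathrm{OPT}-(1+\delta)k\ge(1-7\delta)k>(1-\epsilon/2)k .$$
On a NO instance,
$$\widehat F<(1-\epsilon+2\delta)k<(1-\epsilon/2)k.$$
So the algorithm errs with probability at most $0.06$.

Steps 1 and 2 take $O(n/D)$ queries in expectation, since $R_2$ can be drawn by sampling from $[n]$ and testing membership in $H$. They take no queries if $D\ge n/k$. On a NO instance satisfying (5), Lemma 4.6 bounds the expected cost of the rest.

To obtain a worst-case bound, stop and answer YES once the number of queries reaches $100$ times the sum of these two bounds. This is harmless on YES instances, and it adds at most $0.01$ to the error on NO instances. $\square$
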